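# Learning Correlated Equilibria in Two-Player Games Requires Nearly $|\mathcal A||\mathcal B|$ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-based multi-agent reinforcement learning samples every joint action, so its cost grows with the product $|\mathcal A||\mathcal B|$ of the numbers of actions. For zero-sum Nash equilibria and for coarse correlated equilibria, adaptive methods replace this product by the sum. We show that this is impossible for *correlated equilibria* (CE), already with two players. Let $n=\min\{|\mathcal A|,|\mathcal B|\}$. Finding an $n^{-o(1)}$-CE of a bimatrix game requires $|\mathcal A||\mathcal B|\,n^{-o(1)}$ payoff queries, even when the queries are exact and the algorithm is randomized. Hence no algorithm for $n\times n$ games uses $n^{2-c}\,\mathrm{poly}(1/\epsilon)$ queries, for any $c>0$. For discounted Markov games with known rewards and a generative model, we deduce the lower bound $n^{-o(1)}|\mathcal S||\mathcal A||\mathcal B|(1-\gamma)^{-3}\epsilon^{-2}$ for small $\epsilon$. The model-based approach is therefore near-optimal for CE in $|\mathcal S|,|\mathcal A|,|\mathcal B|$ and $\epsilon$. We also obtain an $n^{1-o(1)}\sqrt T$ lower bound for bandit swap regret, and rule out CE protocols that communicate $\mathrm{poly}(\log n,1/\epsilon)$ bits.

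## 1 Introduction

A basic question in multi-agent reinforcement learning (MARL) is whether a learner must pay for every joint action. Zhang, Kakade, Başar and Yang (2023) studied it for two-player zero-sum Markov games with a generative model. They proved that the model-based approach needs $\tilde O(|\mathcal S||\mathcal A||\mathcal B|(1-\gamma)^{-3}\epsilon^{-2})$ samples, and that this is optimal when rewards are revealed only after sampling. With known rewards, their lower bound scales with $|\mathcal A|+|\mathcal B|$. They viewed the product as a limitation of the model-based approach, and proposed general-sum games as a next step.

Later work confirmed this limitation for zero-sum games and for coarse correlated equilibria (CCE): no-regret methods attain the sum. The picture for Aumann's (1974) correlated equilibrium has remained incomplete. With $n$ actions per player, every known algorithm that is polynomial in $1/\epsilon$ is quadratic in $n$. The known lower bounds are consistent with $n/\epsilon^2$.

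There were good reasons to hope for a linear bound. CE form a convex set, they are reached by simple learning dynamics, and for constant $\epsilon$ they can be found with $n\,\mathrm{polylog}(n)$ queries. We show that the quadratic bound is nevertheless the right one.

**Contributions.** First, we prove that finding an $n^{-o(1)}$-CE requires reading an $n^{-o(1)}$ fraction of the payoff table. To our knowledge, no earlier lower bound excluded even $O(n\log n/\epsilon^2)$ queries. Second, we determine the sample complexity of CE in noisy bimatrix games up to a factor $n^{o(1)}$ and logarithms. For Markov games we do the same in every parameter except the horizon. In this sense, neither adaptivity nor knowledge of the rewards improves on the model-based approach. Third, we derive lower bounds for bandit swap regret and for communication. The results are asymptotic: the $n^{o(1)}$ factors are $n^{O(1/\log\log n)}$, with large constants that we have not optimized.

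**Related Work.** Dependence on $|\mathcal A|+|\mathcal B|$ was obtained for zero-sum Markov games by Bai et al. (2020). Li et al. (2022) obtained the minimax rate for finite-horizon CCE with a generative model. For CE, Jin et al. (2021) and Song et al. (2022) proved bounds quadratic in the number of actions, building on the swap-regret reduction of Blum and Mansour (2007). Farina et al. (2026) list the optimal sample complexity of Markov CE as open.

Dagan et al. (2024) and Peng and Rubinstein (2024) find an $\epsilon$-CE with $n(\log n)^{\tilde O(1/\epsilon)}$ queries. They also prove lower bounds for swap regret against an adversary, but those do not constrain an algorithm that controls both players. Quadratic query lower bounds were known at accuracy polynomially small in $n$ (Fearnley and Savani, 2016), and nearly quadratic ones for approximate *Nash* equilibria (Göös and Rubinstein, 2018). Other lower bounds for CE concern many players (Hart and Nisan, 2018), communication at accuracy $1/\mathrm{poly}(n)$ (Ganor and Karthik, 2018), or support size (Soleymani et al., 2026). For bandit swap regret, Ito (2020) left a gap between $\sqrt{nT\log n}$ and $n\sqrt T$.

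Our proof borrows several ideas. Two players emulate many through a matching-pennies game, as in Daskalakis et al. (2009) and Chen et al. (2009). Quadratic imitation payoffs are standard in lower bounds for Nash equilibria (Babichenko, 2016). Our search problem combines nested binary search, familiar from Tarski fixed points (Etessami et al., 2020), with cells addressed by answers (Aaronson et al., 2016) and subproblems reused through an expander (Razborov, 2016). The main new step is a game in which every approximate *correlated* equilibrium carries out this search.

## 2 Preliminaries

**Bimatrix Games.** A game is a pair $U_1,U_2:\mathcal A\times\mathcal B\to[0,1]$. A distribution $\pi$ on $\mathcal A\times\mathcal B$ is an *$\epsilon$-CE* if, for all $\phi:\mathcal A\to\mathcal A$ and $\psi:\mathcal B\to\mathcal B$,
$$\mathbb E_\pi[U_1(\phi(a),b)-U_1(a,b)]\le\epsilon,\qquad \mathbb E_\pi[U_2(a,\psi(b))-U_2(a,b)]\le\epsilon .$$
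By averaging, the same inequalities hold for randomized maps. A *payoff query* at $(a,b)$ returns $U_1(a,b)$ and $U_2(a,b)$. A *noisy sample* returns two independent Bernoulli variables with these means.

**General-Sum Markov Games.** A Markov game is a tuple $(\mathcal S,\mathcal A,\mathcal B,P,r_1,r_2,\gamma)$ with rewards in $[0,1]$. A Markov joint policy recommends $(a,b)\sim\pi_t(\cdot\mid s)$ in state $s$ at time $t$. It is an *$\epsilon$-CE* if, from every initial state, neither player can raise its discounted value by more than $\epsilon$ by replacing its recommendation with a function of that recommendation, the state and the time.

**Generative Model.** The learner adaptively chooses triples $(s,a,b)$ and receives $s'\sim P(\cdot\mid s,a,b)$. Our lower bound is for the *reward-aware* case, in which $r_1$ and $r_2$ are known in advance.

## 3 Main Results

Logarithms are natural, $n=\min\{|\mathcal A|,|\mathcal B|\}$, and $n$ exceeds a sufficiently large absolute constant. Put
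$$\Lambda=\big\lceil n^{12/\log\log n}\big\rceil,\qquad \rho=\rho(n)=\Lambda^{-91}=n^{-o(1)} .$$

### 3.1 Lower Bounds

**Theorem 1 (Payoff Queries).** *There is a distribution over $|\mathcal A|\times|\mathcal B|$ games on which every randomized algorithm that outputs a $\rho$-CE with probability at least $1/2$ makes at least $\rho|\mathcal A||\mathcal B|$ payoff queries in expectation.*

Since $\mathrm{poly}(1/\rho)=n^{o(1)}$, no polynomial dependence on $1/\epsilon$ can buy a polynomial saving in $n$.

**Theorem 2 (Samples).** *Consider algorithms that output an $\epsilon$-CE with probability at least $1/2$ on every instance.*

*(a) In bimatrix games with $\epsilon\le\rho^3$, at least $\rho^5|\mathcal A||\mathcal B|\epsilon^{-2}$ noisy samples are needed in the worst case.*

*(b) In reward-aware Markov games with $|\mathcal S|\ge5$, $\gamma\in[1/2,1)$ and $\epsilon\le\rho^3/(1-\gamma)$, the worst-case number of samples is at least*
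$$\rho^5\,\frac{|\mathcal S||\mathcal A||\mathcal B|}{(1-\gamma)^3\epsilon^2}.$$

### 3.2 Near-Optimality of the Model-Based Approach

The following bounds are standard, and we record them for comparison.

**Proposition 3.** *Uniform, reward-agnostic sampling followed by planning finds an $\epsilon$-CE with high probability. It uses $\tilde O(|\mathcal A||\mathcal B|\epsilon^{-2})$ samples in bimatrix games, and $\tilde O(|\mathcal S||\mathcal A||\mathcal B|(1-\gamma)^{-5}\epsilon^{-2})$ samples in Markov games.*

Thus, for $\epsilon\le\rho^3$, the sample complexity of CE in $n\times n$ games is $n^{2\pm o(1)}/\epsilon^2$, whereas $\tilde O(n/\epsilon^2)$ samples suffice for CCE. Theorem 2(b) and Proposition 3 do not match in $1-\gamma$.

### 3.3 Consequences for Decentralized Learning

The *swap regret* of actions $a_t$ against reward vectors $u_t\in[0,1]^n$ is $\max_\phi\sum_{t\le T}[u_t(\phi(a_t))-u_t(a_t)]$.

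**Corollary 4 (Bandit Swap Regret).** *For $T\ge n^2$, every $n$-armed bandit algorithm has expected swap regret at least $\rho^4n\sqrt T$ against some adaptive adversary.*

This matches the $\tilde O(n\sqrt T)$ upper bound (see Jin et al., 2021) up to $n^{o(1)}$ and logarithms.

**Theorem 5 (Communication).** *Suppose each player of an $n\times n$ game knows only its own payoffs. Every randomized protocol that outputs a $\rho$-CE with probability at least $2/3$ communicates at least $n^{1/700}$ bits in the worst case.*

## 4 Proofs

**Notation.** Assume $|\mathcal A|\ge|\mathcal B|=n$, and write $[r]=\{1,\dots,r\}$. Set
$$k=\lceil\sqrt{\log n}\rceil,\qquad N=k16^k,\qquad m=\max\{j:k^j\le n\Lambda^{-31}\}.$$
By the Gilbert–Varshamov bound, there is a code $\mathrm{Enc}:[k^m]\to\{0,1\}^L$ with $L=O(\log n)$ whose words differ pairwise in at least $L/4$ places. Put $M=2^{m+1}(2L+1)$. Since $m\le2\log n/\log\log n$, for large $n$ we have $m\ge1$, $k\ge5$ and
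$$\Lambda\ge10^4\cdot100^mMN,\qquad k^m\ge n\Lambda^{-32}. \tag{1}$$
We use (1) without comment to absorb factors into powers of $\Lambda$.

**Proof Roadmap.**

1. **Helper lemmas.** Section 4.1 collects four tools, including a way for two players to emulate many.
2. **A hard search problem.** Section 4.2 defines a problem with about $k^m$ cells that requires about $k^m$ queries. Its depth $m$ is only $o(\log n)$.
3. **An auxiliary game.** Section 4.3 builds a game whose equilibria solve this problem. Errors grow by a constant factor per level, so accuracy $n^{-o(1)}$ suffices.
4. **Final bounds.** Section 4.4 hides each cell behind a key that takes about $|\mathcal A|$ queries to find. Sections 4.5 and 4.6 derive the other results.

### 4.1 Important Lemmas

**Lemma 6 (Guessing).** *Let a secret be uniform on $U$ values and independent of all other randomness in a process. Suppose that, until the secret is guessed or revealed, the process depends on it only through the failure of guesses. Then the probability that it is guessed before being revealed is at most $2/U$ times the expected number of guesses.*

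*Proof.* Fix the other randomness. Let $t\le U$ be the number of distinct guesses made when all guesses fail. The success probability is $t/U$, and the expected number of guesses is at least $\sum_{i=0}^{t-1}(1-i/U)\ge t/2$. ∎

**Lemma 7 (Moving in a Tree).** *Let $z,z',o$ be vertices of a tree of diameter at most $H$, and let $D=\mathrm{dist}(z,z')$. Move $z$ one edge toward $o$ with probability $f(\mathrm{dist}(z,o))$, keeping $z'$ fixed. Separately, do the same for $z'$, keeping $z$ fixed. The sum of the two expected changes in $D^2$ is*

*(a) at most $2$, if $f(r)=\mathbf 1\{r>0\}$;*

*(b) at most $2-2D^2/H$, if $f(r)=r/H$.*

*Proof.* The case $D=0$ is immediate. Let $r,r'$ be the distances of $z,z'$ from $o$. If neither vertex lies on the other's path to $o$, both moves reduce $D$. The sum is then at most $2-2D(f(r)+f(r'))$, and $r+r'\ge D$. Otherwise, say $z$ lies on the path of $z'$. Then $r'=r+D$, and the sum is at most $2-2D(f(r')-f(r))$. ∎

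We next fix a public layered graph with layers $V_j=[k]^j$ for $0\le j\le m$. The single node of $V_0$ is the *root*. For $j<m$, each $v\in V_j$ has one outgoing arc $(v,\ell)$ for every *position* $\ell\in[N]$. Write $\bar e\in V_{j+1}$ for the head of such an arc $e$.

**Lemma 8 (Wiring).** *The heads can be chosen so that:*

*(a) each non-root node has $N/k$ incoming arcs, all with distinct positions;*

*(b) for each $X\subseteq V_{j+1}$ with $|X|\le N^{-3}|V_{j+1}|$, the arcs entering $X$ have at least $(N/k-3)|X|$ distinct tails.*

A *bipartite polymatrix game* has a set of *roles* $\mathcal P_1\cup\mathcal P_2$ and edges between the two sides. Role $p$ receives the sum of payoffs $u_{pq}(a_p,a_q)$ over its neighbors $q$. An *$\eta$-local equilibrium* consists of a distribution $\mu_p$ on the actions of each role, and a coupling $\mu_{pq}$ of $\mu_p$ and $\mu_q$ on each edge, such that
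$$\sum_q\mathbb E_{\mu_{pq}}\big[u_{pq}(\phi(a_p),a_q)-u_{pq}(a_p,a_q)\big]\le\eta \tag{2}$$
for every role $p$ and every randomized map $\phi$. The couplings need not come from one joint distribution.

In the *emulating game*, player 1 chooses a role $p\in\mathcal P_1$, an action $a_p$, and a guess $\hat q\in\mathcal P_2$. Player 2 likewise chooses $(q,a_q,\hat p)$. With $J=\mathbf 1\{\hat q=q\}-\mathbf 1\{\hat p=p\}$, the payoffs are
$$U_1=\tfrac14\big(2+J+\Lambda^{-50}u_{pq}\big),\qquad U_2=\tfrac14\big(2-J+\Lambda^{-50}u_{qp}\big),$$
where $u_{pq}=u_{qp}=0$ for non-neighbors.

**Lemma 9 (Emulation).** *Suppose there are at most $M$ roles and all edge payoffs are at most $\Lambda^7$ in absolute value. Every $\rho$-CE of the emulating game yields a $\Lambda^{-30}$-local equilibrium, in which $\mu_p$ is the law of $a_p$ conditional on role $p$ being chosen.*

Lemmas 8 and 9 are proved in Appendix A.

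### 4.2 The Password Problem

Each $v\in V_j$ has a *password* $\mathrm{pw}(v)\in\mathcal U_j=[k^{m-j}]$. If $j<m$, it also has a *threshold* $h(v)\in[N]$. All of these are uniform and independent.

A *cell* is a triple $r=(e,u,i)$, where $e=(v,\ell)$ is an arc entering some layer $V_j$, $u\in\mathcal U_j$ and $i\in[L]$. Its content $y(r)\in\{+,-,0,1\}$ is $+$ if $u\ne\mathrm{pw}(\bar e)$. If $u=\mathrm{pw}(\bar e)$, then
$$y(r)=\begin{cases}+&\text{if }\ell<h(v),\\ -&\text{if }\ell>h(v),\\ \mathrm{Enc}(\mathrm{pw}(v))_i&\text{if }\ell=h(v).\end{cases}$$
The task is to find the root's password by querying cells. A node's password can be found by binary search, but each comparison needs the password of a child.

**Lemma 10.** *An algorithm that makes $Q$ cell queries in expectation finds the root's password with probability at most $\Lambda^3(Q+1)/k^m$.*

*Proof.* We give the algorithm extra information. All nodes start *closed*. A query to $(e,u,i)$ with $\bar e$ closed is a guess that $\mathrm{pw}(\bar e)=u$, and a correct guess *opens* $\bar e$. The final answer is a guess for the root.

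When a node opens, its password is revealed and its incoming arcs are *probed* one at a time. Probing $(v,\ell)$ reveals the sign of $h(v)-\ell$. If $\ell=h(v)$, the probe is a *hit*, and $v$ opens if it is closed. All pending probes are performed in a fixed order before the query is answered. This information determines the content of every queried cell.

We *abort* as soon as more than an $N^{-3}$ fraction of some layer is open, before probing any arc into the last opened node. Opening the root causes an abort, so it suffices to bound the probability of aborting. Let $s_j$ be the final number of open nodes in $V_j$. Let $Q_j$ be the expected number of guesses in that layer, so that $\sum_jQ_j\le Q+1$.

By Lemma 6, guesses open at most $2Q_j/k^{m-j}$ nodes of $V_j$ in expectation.

To count hits, take $v\in V_j$ and fix all randomness except $h(v)$. Let $t_v$ be the number of probes of arcs leaving $v$. Until a hit at $v$, the process depends on $h(v)$ only through the signs these probes reveal. In particular, the existence and position $\ell$ of the first probe do not depend on $h(v)$. That probe hits with probability $1/N$.

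Position $\ell$ splits the other thresholds into two intervals. Within either interval, a second probe occurs for all thresholds or for none, and at most $2^k$ thresholds are hit by the next $k$ probes. Call $\ell$ *marginal* if one of the intervals has fewer than $4^k$ elements; both cannot. Then
$$\Pr(\text{hit at }v)\le\frac{\Pr(t_v\ge1)}N+\frac{2^k}N\Pr(\text{first probe marginal})+2^{-k}\Pr(t_v\ge2)+\Pr(t_v>k+1).$$
The last two terms sum to at most $\frac2k\mathbb E(t_v-1)_+$.

Now average over the fixed randomness and sum over $v\in V_j$. By Lemma 8(a), there are at most $(N/k)s_{j+1}$ probes, and at most $2\cdot4^ks_{j+1}$ of them are marginal. By Lemma 8(b) and the abort rule, $\sum_v(t_v-1)_+\le3s_{j+1}$. The expected number of hits is therefore at most
$$\Big(\frac1k+\frac{2\cdot8^k}N+\frac6k\Big)\mathbb Es_{j+1}\le\frac8k\,\mathbb Es_{j+1}.$$

With $f_j=\mathbb Es_j/k^j$ and $f_{m+1}=0$, we obtain $f_j\le8f_{j+1}+2Q_j/k^m$. By Markov's inequality, the probability of aborting is at most
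$$N^3\sum_jf_j\le3N^38^m(Q+1)/k^m\le\Lambda^3(Q+1)/k^m.\qquad∎$$

### 4.3 An Auxiliary Game

Fix an instance of the password problem and an integer $Z\ge k^m$. Fix also a *key* $\kappa(r)\in[Z]$ for each cell $r$, and a table of symbols satisfying
$$\mathrm{Tab}(r,\kappa(r))=y(r). \tag{3}$$

The difficulty is that a CE need not tell a player which subproblem the other is working on. We make the roles descend from the root in stages. At each stage, imitation brings them into approximate agreement on a position. They then record the corresponding arc and forget the earlier path, which keeps the action sets small. Two copies of the next level, for even and odd positions, handle the boundaries between positions.

**Roles.** Each role has an *address* $\tau\in\{0,1\}^j$ and a last stage, called its *destination*.

| Role | Indices | Destination | Output |
|---|---|---|---|
| searcher $\mathsf S_\tau$ | $0\le j\le m$ | $j$ | an element of $\mathcal U_j$ |
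| reader $\mathsf R_{\tau,i}$ | $1\le j\le m$, $i\in[L]$ | $j$ | one of $+,-,0,1$ |
| key holder $\mathsf K_{\tau,i}$ | $1\le j\le m$, $i\in[L]$ | $j+1$ | none |

For $c\in\{0,1\}$, the reader $\mathsf R_{\tau c,i}$ is adjacent to $\mathsf S_\tau$, $\mathsf S_{\tau c}$ and $\mathsf K_{\tau c,i}$. These are the only edges. The readers form $\mathcal P_2$ and the other roles form $\mathcal P_1$. There are at most $M$ roles and $3M$ edges.

**Actions.** Put $\Delta=\Lambda^{13}$ and $G=(4m+4)\Delta$, so that $NG\le\Lambda^{14}$. An action consists of a *stage* $s$ between $0$ and the destination, a *label* $x$, and a *view* $z$. A role at its destination has *arrived*, and its action then also includes its output.

A label $x=(e,g)$ has a *name* $e$ and a *weight* $g\in\{0,\dots,G\}$. At stage $s$, the name is an arc entering $V_s$. There are two exceptions. At stage $0$ the label is always $(e_0,G)$, where $e_0$ is a dummy arc entering the root. An arrived key holder has a name in $[Z]$ and no view. Write
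$$(e,g)\approx(e',g')\iff|g-g'|\le\Delta\ \text{ and }\ \big(e=e'\text{ or }\max\{g,g'\}\le\Delta\big).$$

A view is a vertex of one of two trees.

- A reader or key holder at stage $j=|\tau|$ uses the *star*. It has one leg of length $G$ for each $u\in\mathcal U_j$, ending at $\mathrm{tip}(u)$. Let $u(z)$ be the leg containing $z$, with $u(z)=1$ at the center. Let $g_*(z)$ be the distance from the center.
- In all other cases a role uses the *line* $\{G,G+1,\dots,NG\}$. For $c\in\{0,1\}$, let $\ell_c(z)$ be the position $\ell\equiv c\pmod 2$ that minimizes $|z-\ell G|$, with ties broken downward. Let $g_c(z)=G-|z-\ell_c(z)G|$. Then $g_c(z)\ge0$ and $g_0(z)+g_1(z)=G$.

**Step Maps.** For a role $p$ with address $\tau$ and a stage $s<|\tau|$, put $c=\tau_{s+1}$ and
$$F_{p,s}\big((e,g),z\big)=\big((\bar e,\ell_c(z)),\ \min\{g,g_c(z)\}\big).$$
For $p=\mathsf K_{\tau,i}$ and $s=|\tau|$, put
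$$F_{p,s}\big((e,g),z\big)=\big(\kappa(e,u(z),i),\ \min\{g,g_*(z)\}\big).$$
We use two facts.

**(F1)** If $p$ has a stage $s+1$, then at stage $s$ its neighbors use the same kind of label and view as $p$. Those that also have a stage $s+1$ use the same map $F_{p,s}$. This follows by inspecting the three kinds of edge.

**(F2)** If $x\approx x'$, and either their names differ or $\mathrm{dist}(z,z')\le\Delta$, then $F_{p,s}(x,z)\approx F_{p,s}(x',z')$. Indeed, if the names differ, both old weights and hence both new weights are at most $\Delta$. Otherwise the new weights differ by at most $\Delta$. If the new names differ, then $z$ and $z'$ have different positions or legs, so their values of $g_c$ or $g_*$ sum to at most $\Delta$.

**Payoffs.** A role $p$ at stage $s$ *clashes* with a neighbor $q$ in either of two cases:

- $q$ is at stage $s$ and $x_p\not\approx x_q$;
- $q$ is at stage $s-1$ and $x_p\not\approx F_{p,s-1}(x_q,z_q)$.

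Two neighbors are *coupled* if they have the same stage, the same name and the same kind of view. A searcher with $|\tau|=j$ is *active* if it has arrived with weight at least $G/2-2j\Delta$. A reader with $|\tau|=j$ is *active* if it has arrived with weight at least $G/2-(2j-1)\Delta$. Active roles have weight at least $2\Delta$.

Let $\eta=\Lambda^{-30}$ and $\delta=\Lambda^{-27}$. Set $\mathrm{dir}(\pm)=\pm1$ and $\mathrm{dir}(0)=\mathrm{dir}(1)=0$. The payoffs have four parts.

**(P1) Progress.** A role at stage $s$ receives $4^s$. We assign this term to one of its edges.

**(P2) Consistency.** If $p$ clashes with $q$, then $p$ pays $\Lambda^6$ if $q$ has not arrived, and $\Lambda^3$ if $q$ has arrived.

**(P3) Imitation.** Coupled neighbors each pay $\eta\,\mathrm{dist}(z_p,z_q)^2$.

**(P4) Computation.**

- An active $\mathsf R_{\tau,i}$ with view $z$ receives $-2\delta\,\mathrm{dist}(z,\mathrm{tip}(u))$ if $\mathsf S_\tau$ has arrived with output $u$.
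- An active $\mathsf R_{\tau,i}$ with name $e$, view $z$ and output $y$ receives $\delta\,\mathbf 1\{y=\mathrm{Tab}((e,u(z),i),\kappa)\}$ if $\mathsf K_{\tau,i}$ has arrived with name $\kappa$.
- An active $\mathsf S_\tau$ with view $z$ and output $u$ receives, from each active $\mathsf R_{\tau c,i}$ with name $(v,\ell)$ and output $y$,
$$\frac\delta L\Big(\mathbf 1\{\mathrm{Enc}(u)_i=y\}-\big|z-(\ell+\mathrm{dir}(y))G\big|\Big).$$

Every edge payoff is at most $\Lambda^7$ in absolute value. On each edge, (P3) and (P4) together are at most $2\Lambda^{-2}$ in absolute value. A role's own view and output affect its own payoff only through (P3) and (P4).

Fix an $\eta$-local equilibrium. Each probability below concerns a single role or a single edge. The deviations we test may depend on the hidden data.

**Lemma 11 (Views Agree).** $\displaystyle\sum_{\{p,q\}}\Pr\big(p,q\text{ coupled},\ \mathrm{dist}(z_p,z_q)>\Delta\big)\le\Lambda^{-9}$.

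*Proof.* Fix a base point in each tree. Test, for every role, the move of Lemma 7(b) with $H=NG$. It changes that role's (P4) payoff by at most $3\delta$. Summing (2) over the roles gives
$$\eta\sum_{\{p,q\}}\mathbb E\Big[\Big(\frac{2\,\mathrm{dist}(z_p,z_q)^2}{NG}-2\Big)\mathbf 1\{\text{coupled}\}\Big]\le M(\eta+3\delta).$$
Hence $\sum\mathbb E[\mathrm{dist}(z_p,z_q)^2\mathbf 1\{\text{coupled}\}]\le2MNG\Lambda^3$. Markov's inequality finishes the proof, since $2MNG\Lambda^3/\Delta^2\le\Lambda^{-9}$. ∎

Call an edge *sound* if both endpoints have arrived and neither clashes with the other. Put $\zeta=\Lambda^{-2}$.

**Lemma 12 (Roles Arrive Together).** *Every edge is sound with probability at least $1-\zeta$.*

*Proof.* Let $\alpha_p(s)$ be the probability that $p$ is at stage $s$. Let $C_p(s)$ be its expected (P2) cost on that event. A role at stage $0$ never clashes. Testing the deviation from stage $s$ to stage $0$ therefore gives
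$$C_p(s)\le4^s\alpha_p(s)+\eta. \tag{4}$$
Here the reward $1$ at stage $0$ covers any change in (P3) and (P4).

Now let $s$ be less than the destination of $p$. Test the deviation that advances $p$ from stage $s$ to stage $s+1$, with label $F_{p,s}(x_p,z_p)$ and any view and output. Apart from (P2), it gains at least $(3\cdot4^s-1)\alpha_p(s)\ge2\cdot4^s\alpha_p(s)$. Afterwards $p$ can clash with $q$ in two ways.

- *The neighbor $q$ is at stage $s$.* By (F1) and (F2), either $p$ already clashed with $q$ and paid the same penalty, or they were coupled with views more than $\Delta$ apart.
- *The neighbor $q$ is at stage $s+1$.* By (F1), $q$ was already clashing with $p$. It paid $\Lambda^6$, because $p$ had not arrived. The new cost to $p$ equals that payment, multiplied by $\Lambda^{-3}$ if $q$ has arrived.

Let $\beta_s$ be the sum of $\alpha_p(s)$ over the roles whose destination exceeds $s$. Sum (2) over these roles. Applying Lemma 11 to the first case and (4) to the second gives
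$$2\cdot4^s\beta_s\le2M\eta+2\Lambda^{-3}+4^{s+1}\big(\beta_{s+1}+M\Lambda^{-3}\big).$$
Thus $\beta_s\le2\beta_{s+1}+4M\Lambda^{-3}$. Since $\beta_{m+1}=0$, we get $\sum_s\beta_s\le2^{m+4}M\Lambda^{-3}\le\zeta/2$.

Finally, by (4), two arrived neighbors clash with probability at most $(4^{m+1}+\eta)\Lambda^{-3}\le\zeta/2$. ∎

The definition of $\approx$ and the activity thresholds give three properties of sound edges.

**(S1)** On a sound edge $\{\mathsf R_{\tau,i},\mathsf S_\tau\}$, if the reader is active, then the searcher is active and has the same name.

**(S2)** On a sound edge $\{\mathsf R_{\tau,i},\mathsf K_{\tau,i}\}$, if the reader is active with name $e$ and view $\mathrm{tip}(u)$, then the key holder's name is $\kappa(e,u,i)$.

**(S3)** On a sound edge $\{\mathsf S_\tau,\mathsf R_{\tau c,i}\}$, let the searcher be active with name $e$ and view $z$. If $g_c(z)\ge G/2$, the reader is active. If the reader is active, its name is $(\bar e,\ell_c(z))$ and $g_c(z)>0$.

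**Lemma 13 (Equilibria Solve the Problem).** *The searcher $\mathsf S_\emptyset$ outputs the root's password with probability at least $0.9$.*

*Proof.* A searcher *errs* if it is active, with name $e$, and its output is not $\mathrm{pw}(\bar e)$. A reader $\mathsf R_{\tau,i}$ *errs* if it is active, with name $e$, and its output is not $y(e,\mathrm{pw}(\bar e),i)$. Let $\sigma_j$ and $\chi_j$ be the largest error probabilities of searchers and readers, respectively, with $|\tau|=j$. Since $|\mathcal U_m|=1$, we have $\sigma_m=0$.

We use the following observation twice. Suppose a set of roles, when at a given stage, move their views one edge toward a target determined by their name. Suppose the set contains both or neither member of each pair that can be coupled at that stage. By (2) and Lemma 7(a), their total gain in (P4) is at most $7M\eta\le\delta\zeta$.

*Readers' views.* Let $|\tau|=j\ge1$. At stage $j$, move $\mathsf R_{\tau,i}$ and $\mathsf K_{\tau,i}$ toward $\mathrm{tip}(\mathrm{pw}(\bar e))$, where $e$ is the mover's name. Let $O$ be the event that the reader is active and is not at this tip.

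Off $O$, the (P4) payoff does not change. On $O$, the table term loses at most $\delta$. By (S1), the distance term gains $2\delta$ if the edge to $\mathsf S_\tau$ is sound and that searcher does not err. Otherwise it loses at most $2\delta$. Hence
$$\Pr(O)-4(\zeta+\sigma_j)\le\zeta .$$

*Readers' outputs.* Let an erring reader switch to the correct output. By (S2) and (3), this gains $\delta$ if the edge to the key holder is sound and $O$ does not occur. Otherwise it loses at most $\delta$. The error probability is therefore at most $2(\Pr(O)+\zeta)+\zeta$, and so
$$\chi_j\le8\sigma_j+13\zeta. \tag{5}$$

*Searchers' views.* Let $|\tau|=j<m$. At stage $j$, move $\mathsf S_\tau$ and all roles whose address strictly extends $\tau$ toward $h(\bar e)G$, where $e$ is the mover's name. Among these roles, only $\mathsf S_\tau$ has a (P4) payoff at stage $j$. Write $v=\bar e$ for its node, and let $O'$ be the event that it is active with view $z\ne h(v)G$.

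Call the edge to $\mathsf R_{\tau c,i}$ *bad* if it is not sound or the reader errs. This has probability at most $\zeta+\chi_{j+1}$. Suppose that $O'$ occurs, the edge is not bad, and the reader is active. By (S3), the reader's name is $(v,\ell)$ with $|z-\ell G|<G$. Its output $y$ is correct, so $(\ell+\mathrm{dir}(y))G$ lies on the path from $z$ to $h(v)G$ and differs from $z$. The move thus gains $\delta/L$ on this edge.

Using (S3) again, in all cases the gain on this edge is at least
$$\frac\delta L\Big(\mathbf 1\{O',\ g_c(z)\ge G/2\}-2\cdot\mathbf 1\{\text{bad}\}\Big).$$
At least one $c$ has $g_c(z)\ge G/2$. Summing over $c$ and $i$ gives
$$\Pr(O')-4(\zeta+\chi_{j+1})\le\zeta .$$

*Searchers' outputs.* Let $E$ be the event that $\mathsf S_\tau$ errs and $z=h(v)G$. On $E$, let it replace its output $u$ by $\mathrm{pw}(v)$. Consider edges that are not bad. By (S3), the readers with $c\equiv h(v)\pmod 2$ are active and output the bits of $\mathrm{Enc}(\mathrm{pw}(v))$. The other readers are inactive, because $g_c(z)=0$. So the gain on edge $(c,i)$ is at least
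$$\frac\delta L\Big(\mathbf 1\{E,\ c\equiv h(v),\ \mathrm{Enc}(u)_i\ne\mathrm{Enc}(\mathrm{pw}(v))_i\}-2\cdot\mathbf 1\{\text{bad}\}\Big).$$
The distance of the code gives $\Pr(E)/4-4(\zeta+\chi_{j+1})\le\eta/\delta\le\zeta/4$.

Adding the bounds on $\Pr(O')$ and $\Pr(E)$, and using (5),
$$\sigma_j\le20\chi_{j+1}+22\zeta\le160\,\sigma_{j+1}+282\,\zeta .$$
Therefore $\sigma_0\le2\cdot160^m\zeta\le0.1$. The root searcher is always active, which proves the lemma. ∎

### 4.4 Proof of Theorem 1

Apply the emulation of Section 4.1 to the auxiliary game. We first count actions. At stage $j$ there are at most $Nk^j$ arc names. A searcher's output or a star's leg takes $k^{m-j}$ values, and no action contains both. Each role therefore has at most $12(m+2)(NG)^2k^m$ actions, plus $(G+1)Z$ for a key holder. Including the choice of role and guess, player 1 has at most $\Lambda^{31}Z$ actions, and player 2 has at most $\Lambda^{31}k^m\le n$.

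Take $Z=\lfloor|\mathcal A|\Lambda^{-31}\rfloor$ and duplicate actions to reach size $|\mathcal A|\times|\mathcal B|$. Merging duplicates preserves a $\rho$-CE. By Lemmas 9 and 13, every $\rho$-CE reveals the root's password as the most likely output of $\mathsf S_\emptyset$.

Draw the keys independently and uniformly. Set $\mathrm{Tab}(r,\kappa)=y(r)$ if $\kappa=\kappa(r)$, and $\mathrm{Tab}(r,\kappa)=+$ otherwise. A payoff entry depends on hidden data only when an arrived key holder meets its arrived reader. Let $\kappa$ be the key holder's name and $r=(e,u(z),i)$ the reader's cell. Both payoffs are determined by whether $\kappa=\kappa(r)$ and, if so, by $y(r)$.

Given an algorithm with $Q$ expected payoff queries, we solve the password problem as follows. We draw the keys ourselves, run the algorithm, and query a cell only when its key is first guessed. By Lemma 6, this takes at most $2Q/Z$ cell queries in expectation. Lemma 10 gives
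$$\frac12\le\frac{\Lambda^3(2Q/Z+1)}{k^m}\le\frac{4\Lambda^{66}Q}{|\mathcal A||\mathcal B|}+\frac{\Lambda^{35}}n .$$
For large $n$ it follows that $Q\ge\Lambda^{-67}|\mathcal A||\mathcal B|\ge\rho|\mathcal A||\mathcal B|$. ∎

### 4.5 Proof of Theorem 2

We simulate many weak samples with few exact queries, in the spirit of Ben-David and Blais (2020). For $x\in[0,1]$ and $\theta\le1/4$, let $P_x$ be the law of $t$ independent Bernoulli$(1/2+\theta x)$ variables. The probability of each outcome is log-concave in $x$, so $P_x\ge\min\{P_0,P_1\}$ pointwise. By Pinsker's inequality, this common part has mass at least $1-\theta\sqrt{2t}$. We can therefore sample from $P_x$ while looking up $x$ with probability at most $\theta\sqrt{2t}$.

**(a)** Draw $(U_1,U_2)$ from the distribution of Theorem 1, and put $\theta=\epsilon/\rho$. An $\epsilon$-CE of the game with payoffs $1/2+\theta U_i$ is a $\rho$-CE of $(U_1,U_2)$.

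Suppose the learner uses at most $T\ge1$ samples. Generate the samples of each entry on demand, in blocks of size $t=\lceil T/(|\mathcal A||\mathcal B|)\rceil$. At most $2|\mathcal A||\mathcal B|$ blocks are used, and each new block needs a payoff query with probability at most $3\theta\sqrt t$. Theorem 1 gives $\rho\le6\theta\sqrt t$, so $t\ge\rho^4/(36\epsilon^2)\ge2$. Hence
$$T\ge\tfrac12t|\mathcal A||\mathcal B|\ge\rho^5|\mathcal A||\mathcal B|\epsilon^{-2}.$$

**(b)** Use $S'=|\mathcal S|-4$ decision states and four absorbing states $w\in\{0,1\}^2$. Player $i$ receives $w_i$ per step in state $w$, and $0$ in decision states. Each decision state holds an independent game $(U_1,U_2)$ from Theorem 1.

Under $(a,b)$, a decision state repeats with probability $\gamma$. Otherwise it moves to an absorbing state $w$ whose coordinates are independent, with $\Pr(w_i=1)=1/2+\theta U_i(a,b)$. Here $\theta=3\epsilon(1-\gamma)/\rho\le1/4$.

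For a Markov policy and a decision state $s$, put $\bar\pi=(1-\gamma^2)\sum_{l\ge0}\gamma^{2l}\pi_l(\cdot\mid s)$. Player $i$'s value from $s$ is
$$\frac\gamma{1-\gamma^2}\Big(\frac12+\theta\,\mathbb E_{\bar\pi}U_i\Big).$$
Since $(1-\gamma^2)/\gamma\le3(1-\gamma)$, an $\epsilon$-CE of the Markov game makes $\bar\pi$ a $\rho$-CE at every decision state.

Place a given hard game at a uniformly random decision state, and draw the other games ourselves. Generate transitions in blocks of size $t=\lceil T/(S'|\mathcal A||\mathcal B|)\rceil$. The chosen state is independent of the learner's run, so it uses at most $2|\mathcal A||\mathcal B|$ blocks in expectation.

In each block, first draw which transitions leave the state. Their expected number is $(1-\gamma)t$. By Jensen's inequality, the block needs a payoff query with probability at most $3\theta\sqrt{(1-\gamma)t}$. Theorem 1 now gives
$$t\ge\frac{\rho^4}{324(1-\gamma)^3\epsilon^2}\ge2 .$$
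Thus $T\ge tS'|\mathcal A||\mathcal B|/2$, and $S'\ge|\mathcal S|/5$ completes the proof. ∎

### 4.6 Proofs of Corollary 4 and Theorem 5

*Proof of Corollary 4.* Suppose an algorithm has expected swap regret at most $\rho^4n\sqrt T$ against every adaptive adversary. Run two copies against each other in a noisy $n\times n$ game, using one sample per round. Output the empirical distribution of play.

Apply the Azuma–Hoeffding maximal bound over the $n^n$ swap maps. Each player's largest deviation gain under the true payoffs is nonnegative, and has expectation at most
$$\big(\rho^4n\sqrt T+\sqrt{2Tn\log n}\big)/T.$$
Put $\epsilon=\rho^3n/\sqrt T\le\rho^3$. For large $n$ this expectation is at most $\epsilon/4$, so the output is an $\epsilon$-CE with probability at least $1/2$. But $T=\rho^6n^2/\epsilon^2$, which contradicts Theorem 2(a). ∎

*Proof of Theorem 5.* We use the lifting theorem of Göös, Pitassi and Watson (2017). Consider a search problem on $d$ input bits, possibly with a promise. Represent each bit as the entry of an array in $\{0,1\}^{d^{256}}$, held by player 2, selected by a pointer held by player 1. The theorem states that the bounded-error randomized communication complexity of the resulting problem is $\Theta(\log d)$ times the randomized query complexity of the original.

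Let $d=\lfloor n^{1/600}\rfloor$, and build the password problem with $d$ in place of $n$. It has at most $mNLk^m\le d/2$ cells of two bits each, which we pad to $d$ bits. By Lemma 10, its query complexity is $d^{1-o(1)}$.

Let $\kappa(r)$ be the pair of pointers for cell $r$, so that $Z=d^{512}$. Let $\mathrm{Tab}(r,\kappa)$ be the pair of array entries that $\kappa$ selects. Then (3) holds. Player 1's payoffs depend only on the pointers, and player 2's only on the arrays.

The emulating game has at most $d^{513}\le n$ actions per player, and we pad it by duplication. Since $\rho(n)\le\rho(d)$, Lemmas 9 and 13 show that a $\rho(n)$-CE reveals the root's password. The protocol therefore uses $d^{1-o(1)}\ge n^{1/700}$ bits. ∎

## 5 Concluding Remarks

We have shown that two players must pay for nearly the whole joint action space to learn a correlated equilibrium. The product $|\mathcal A||\mathcal B|$ in the model-based approach is avoidable for CCE, but it is necessary for CE up to an $n^{o(1)}$ factor.

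Several questions remain. Our construction loses a constant factor per level and needs accuracy $n^{-\Theta(1/\log\log n)}$. We do not know whether accuracy $1/\mathrm{polylog}(n)$ is already as hard. Our Markov-game bounds do not match in the horizon. Finally, the exponent in Theorem 5 comes from the size of the lifting gadget, and we expect that it can be improved.

## References

- S. Aaronson, S. Ben-David, R. Kothari. Separations in query complexity using cheat sheets. *STOC*, 2016.
- J. Altschuler, J. Weed, P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *NeurIPS*, 2017.
- R. Aumann. Subjectivity and correlation in randomized strategies. *J. Math. Econ.*, 1974.
- Y. Babichenko. Query complexity of approximate Nash equilibria. *J. ACM*, 2016.
- Y. Bai, C. Jin, T. Yu. Near-optimal reinforcement learning with self-play. *NeurIPS*, 2020.
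- S. Ben-David, E. Blais. A tight composition theorem for the randomized query complexity of partial functions. *FOCS*, 2020.
- A. Blum, Y. Mansour. From external to internal regret. *JMLR*, 2007.
- X. Chen, X. Deng, S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *J. ACM*, 2009.
- Y. Dagan, C. Daskalakis, M. Fishelson, N. Golowich. From external to swap regret 2.0. *STOC*, 2024.
- C. Daskalakis, P. Goldberg, C. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM J. Comput.*, 2009.
- K. Etessami, C. Papadimitriou, A. Rubinstein, M. Yannakakis. Tarski's theorem, supermodular games, and the complexity of equilibria. *ITCS*, 2020.
- G. Farina, A. Kontogiannis, I. Panageas, V. Pollatos. The complexity of computing coarse correlated equilibria in Markov games with a single controller. arXiv:2607.10897, 2026.
- J. Fearnley, R. Savani. Finding approximate Nash equilibria of bimatrix games via payoff queries. *ACM TEAC*, 2016.
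- A. Ganor, Karthik C. S. Communication complexity of correlated equilibrium with small support. *APPROX*, 2018.
- M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.
- M. Göös, A. Rubinstein. Near-optimal communication lower bounds for approximate Nash equilibria. *FOCS*, 2018.
- S. Hart, N. Nisan. The query complexity of correlated equilibria. *Games Econ. Behav.*, 2018.
- S. Ito. A tight lower bound and efficient reduction for swap regret. *NeurIPS*, 2020.
- C. Jin, Q. Liu, Y. Wang, T. Yu. V-learning: a simple, efficient, decentralized algorithm for multiagent RL. arXiv:2110.14555, 2021.
- G. Li, Y. Chi, Y. Wei, Y. Chen. Minimax-optimal multi-agent RL in Markov games with a generative model. *NeurIPS*, 2022.
- B. Peng, A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*, 2024.
- A. Razborov. A new kind of tradeoffs in propositional proof complexity. *J. ACM*, 2016.
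- A. Soleymani, P. Jaillet, G. Farina, A. Rafiey. Settling the support complexity of correlated equilibria. arXiv:2611.20362, 2026.
- Z. Song, S. Mei, Y. Bai. When can we learn general-sum Markov games with a large number of players sample-efficiently? *ICLR*, 2022.
- K. Zhang, S. Kakade, T. Başar, L. Yang. Model-based multi-agent RL in zero-sum Markov games with near-optimal sample complexity. *JMLR*, 2023; arXiv:2007.07461.

## Appendix A. Auxiliary Results

### A.1 Proof of Lemma 8

Let $W=|V_j|$ and $d=N/k$. For each position $\ell$, draw an independent uniform permutation $\varpi_\ell$ of $V_j$. Give the arc $(v,\ell)$ the head $(\varpi_\ell(v),\,1+(\ell\bmod k))$. Property (a) is immediate.

Fix $X$ of size $s$ with $1\le s\le N^{-3}kW$, and reveal the tails of its $ds$ incoming arcs one at a time. Each tail is uniform on at least $W-s\ge W/2$ values, so it repeats an earlier tail with probability at most $2ds/W$. The probability of at least $3s$ repeats is at most
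$$\binom{ds}{3s}\Big(\frac{2ds}W\Big)^{3s}\le\Big(\frac{2d^2s}W\Big)^{3s}.$$
There are at most $(3kW/s)^s$ choices of $X$. The failure probability for size $s$ is therefore at most $(24kd^6s^2/W^2)^s\le(24/k^3)^s$. For $k\ge5$ these bounds sum to less than $1$, so suitable permutations exist in every layer. ∎

### A.2 Proof of Lemma 9

Let $\pi$ be a $\rho$-CE, and let $M_i=|\mathcal P_i|$. Multiply the payoffs by $4$, so that every deviation gains at most $\Lambda^{-90}$. Write $\alpha$ for a full action of player 1, and $\pi(\alpha,q)$ for the probability that $\alpha$ is played against role $q$. Put $\Gamma_1=\sum_\alpha\max_q\pi(\alpha,q)\ge1/M_2$, and define $\Gamma_2\ge1/M_1$ symmetrically.

Player 1 can switch to a uniformly random role, and guess the most likely $q$ given its recommendation. This makes $\mathbb EJ=\Gamma_1-1/M_1$. Player 2 can do likewise. Adding the two equilibrium inequalities cancels $\mathbb E_\pi J$ and gives
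$$(\Gamma_1-1/M_2)+(\Gamma_2-1/M_1)\le2\Lambda^{-90}+4\Lambda^{-43}\le\xi:=\Lambda^{-42}.$$
Both terms on the left are nonnegative. Therefore
$$\sum_{\alpha,q}\big|\pi(\alpha,q)-\pi(\alpha)/M_2\big|\le2M\xi,$$
and symmetrically for player 2. In particular, each role is chosen with probability within $2M\xi$ of uniform.

Let $\nu_{pq}(a_p,a_q)=M_1M_2\,\pi(p,a_p,q,a_q)$, with the guesses summed out. Its two marginals are within $4M^3\xi$ of $\mu_p$ and $\mu_q$ in $\ell_1$. We round it as in Altschuler et al. (2017): scale down the rows that are too heavy, then the columns, and add the normalized product of the two deficits. At most $8M^3\xi$ mass is removed and at most $12M^3\xi$ is added. The result is a coupling $\mu_{pq}$ with $\|\mu_{pq}-\nu_{pq}\|_1\le20M^3\xi\le\Lambda^{-39}$.

Finally, let a player apply $\phi$ to its action whenever its role is $p$, keeping its role and guess. This leaves $J$ unchanged. The left side of (2), computed with $\nu$, is therefore at most $M^2\Lambda^{50}\Lambda^{-90}\le\Lambda^{-38}$. Replacing $\nu$ by $\mu$ adds at most $2M\Lambda^7\Lambda^{-39}\le\Lambda^{-31}$. The total is at most $\Lambda^{-30}$. ∎

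### A.3 Proof of Proposition 3

For a bimatrix game, estimate every payoff within $\epsilon/2$ using Hoeffding's inequality, and return any CE of the estimated game.

For a Markov game, let $H=\lceil(1-\gamma)^{-1}\log(2/((1-\gamma)\epsilon))\rceil$. Build independent empirical kernels $\hat P_0,\dots,\hat P_{H-1}$, each from $\tilde O((1-\gamma)^{-4}\epsilon^{-2})$ samples per triple. Start from $\hat V_{i,H}=0$. For $t=H-1,\dots,0$, let $\pi_t(\cdot\mid s)$ be a CE of the stage game $r_i+\gamma\hat P_t\hat V_{i,t+1}$, and let $\hat V_{i,t}(s)$ be its payoff. Play arbitrarily from time $H$ on.

Since $\hat V_{i,t+1}$ is independent of $\hat P_t$, Hoeffding's inequality gives, with high probability,
$$\|(\hat P_t-P)\hat V_{i,t+1}\|_\infty\le(1-\gamma)\epsilon/4\quad\text{for all }i,t.$$
By backward induction, the $H$-step value of $\pi$ is at least $\hat V_{i,0}-\epsilon/4$, and the $H$-step value of any deviation by player $i$ is at most $\hat V_{i,0}+\epsilon/4$. Rewards from time $H$ on contribute at most $\epsilon/2$. ∎
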